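# ONE LOGARITHM, TOO MANY ROOTS: A SHORT PROOF THAT SOFTMAX COUNTS MORE THAN HARD ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) proved that two softmax layers recognize a counting property that no finite set of polynomial sign tests can decide. This separates softmax from averaging hard attention (AHAT) when there are no positional encodings or masks. We give a two-paragraph proof of the impossibility, for the same property and for arbitrary real coefficients. Once the ratio of two letter counts is fixed, the property becomes a linear inequality involving the logarithm of that ratio. A polynomial description would turn this logarithm into a root of a polynomial. Every other complex value of the logarithm would then supply a further root, which is impossible.

## 1 INTRODUCTION

Sälzer et al. (2026) determined what AHAT can count without positional encodings or masking: exactly the properties given by finitely many rational polynomial inequalities. Softmax recognizes all of these. The main theorem of Anonymous (2027) is that it recognizes more. For a word of length $n=x+y+z$ containing $x$ letters $a$, $y$ letters $b$ and $z$ letters $c$, their separating property is

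$$x>z\exp\left(\frac{y}{n+1}\right). \tag{1}$$

A network for (1) takes a few lines to describe. The work lies in excluding polynomial descriptions, which are required to be correct only at integer points. The original proof passes to a limiting curve in the triangle of letter frequencies. One lemma, about neighborhoods and rational directions, forces that curve to be algebraic. A second, about growth at infinity, shows that it is not.

Our proof solves (1) for $y$. Hold $x$ and $z$ fixed, with $z<x<ez$, and insert $b$'s until the word is rejected. This happens at a cutoff that is a fractional linear function of $\log(x/z)$. For example, $x=3$ and $z=2$ give a cutoff of about $4.09$, so the fifth $b$ changes the label. The one cutoff formula does both jobs: the real logarithm locates a root, and the complex logarithms produce too many.

**Contributions.** The theorem and the network belong to Anonymous (2027). We contribute a shorter impossibility proof, with two changes:

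- **A linear inequality replaces the boundary lemma.** The label changes at an explicit value of one count, so no neighborhoods or dense sets of directions are needed.
- **Counting roots replaces the growth lemma.** The contradiction arises in the count variables themselves, with no denominators to clear and no growth rates to compare.

## 2 SETTING

We use the model of Anonymous (2027). The input word receives one end marker, and each position starts from a vector determined by its symbol alone. A softmax head with affine maps $Q,K,V$ sends states $h_i$ to

$$o_i=\frac{\sum_{j\in J_i}e^{\langle Q(h_i),K(h_j)\rangle}\,V(h_j)}{\sum_{j\in J_i}e^{\langle Q(h_i),K(h_j)\rangle}}.$$

Here $J_i$ is the set of all $n+1$ positions (*no masking*) or of the positions $j\le i$ (*self-inclusive causal masking*). An AHAT head instead takes the mean of the values with maximal score. A fixed affine/ReLU map computes the next state from $(h_i,o_i)$. The word is accepted when a scalar readout at the marker is positive. Arithmetic is exact, and the empty word is always rejected.

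A counting property is *semialgebraic* if the label of each word is determined by the signs ($-$, $0$ or $+$) of finitely many fixed real polynomials at its letter counts.

Like the original proof, ours takes the description of AHAT from the following result. It is used only to pass from (1) to the comparison of language classes.

**AHAT characterization** (Sälzer et al., 2026, Theorem 1.2). *For rational parameters, no positional encodings and no masking, three classes coincide: the AHAT languages, the languages of AHATs whose queries and keys are all zero, and the counting properties that are semialgebraic with rational coefficients.*

We also use the identity theorem: a holomorphic function on a connected open subset of $\mathbb C$ vanishes everywhere if its zeros accumulate at a point of that set.

## 3 SOFTMAX COUNTS BEYOND POLYNOMIAL TESTS

### 3.1 THE NETWORK

We recall the construction of Anonymous (2027). A state is $(R,A,B,C)$, where $A,B,C$ indicate the letters $a,b,c$ and $R$ starts at zero. Each of the two layers overwrites $R$ with the output of one scalar head:

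$$(Q_1,K_1,V_1)=(0,0,B),\qquad (Q_2,K_2,V_2)=(R,C,A-C).$$

The readout is $R$.

With no mask or with the self-inclusive causal mask, the marker sees all $n+1$ positions, and the keys and values it reads depend only on letters. Layer one therefore gives the marker $R=y/(n+1)$. In layer two, the marker puts weight $e^R$ on each $c$ and weight one elsewhere. The output is

$$F=\frac{x-ze^{y/(n+1)}}{x+y+1+ze^{y/(n+1)}}. \tag{2}$$

**Theorem 1** (Anonymous, 2027, Theorem 1)**.**

1. *The network above recognizes (1), with no masking and with self-inclusive causal masking.*
2. *Property (1) is not semialgebraic, even when real coefficients are allowed.*
3. *For rational parameters, ReLU updates, no positional encodings and no masking, softmax recognizes every counting property that AHAT does, and the inclusion is strict.*

Part 1 holds because the denominator in (2) is positive.

### 3.2 WHY NO POLYNOMIAL DESCRIPTION EXISTS

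*Proof of part 2.* Suppose the signs of finitely many real polynomials in $(x,y,z)$ decide (1). Discard any zero polynomials and let $P$ be the product of the rest. Let $d=\deg P$, and let $H\neq0$ be the sum of the terms of $P$ of degree $d$.

**Insert $b$'s until the label changes.** Fix an integer $j\ge1$ and put $t=\log(1+1/j)\in(0,1)$. Let $z$ be a positive multiple of $j$, so that $x=e^tz$ is an integer. Then (1) says $t>y/(x+y+z+1)$, that is,

$$y<(x+z+1)\,\frac{t}{1-t}. \tag{3}$$

The last accepted integer $y$ and its successor have different labels, so one of the polynomials has different signs at these two points. By the intermediate value theorem, $P(x,y_z,z)=0$ for some real $y_z$ within distance one of the right side of (3). Divide this equation by $z^d$ and let $z\to\infty$. The terms of degree below $d$ disappear, leaving

$$H\left(e^t,\ (e^t+1)\frac{t}{1-t},\ 1\right)=0. \tag{4}$$

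**Add multiples of $2\pi i$.** The left side of (4) is holomorphic in $t$ on $\mathbb C\setminus\{1\}$, and its zeros $\log(1+1/j)$ accumulate at $0$. So (4) holds for every complex $t\ne1$. Given $w>0$, take $t=\log w+2\pi i m$ for $m=1,2,\ldots$. The first argument of $H$ is always $w$. The second arguments are all different, since $t\mapsto t/(1-t)$ is injective. Thus the polynomial $Y\mapsto H(w,Y,1)$ has infinitely many roots and is zero. As $w>0$ was arbitrary and $H$ is homogeneous, $H=0$, a contradiction. □

*Proof of part 3.* A head with zero queries and keys computes the same mean under softmax as under AHAT. The AHAT characterization therefore gives the inclusion. Together with part 2, it also shows that no AHAT recognizes (1).

The network of Section 3.1 recognizes (1) and has integer parameters. The model of Sälzer et al. additionally applies a ReLU to every updated coordinate. This changes nothing in layer one, where all coordinates are nonnegative. In layer two it replaces $F$ by $\max(F,0)$, which accepts the same words. □

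### 3.3 WHAT THE SHORTER ARGUMENT REMOVES

The table lists the steps of the original impossibility proof (Anonymous, 2027, Appendices A.2–A.4) and what becomes of each.

| Original step | In this proof |
|---|---|
| Find eventual labels along integer rays and the limiting frequency boundary | Replaced by the exact inequality (3) |
| Take the top-degree part of each polynomial (Lemma 6) | Kept, for one polynomial |
| Find a neighborhood of constant signs and rational directions on both sides of the boundary (Lemma 6) | Replaced by a root between consecutive integers |
| Restrict to the frequency plane and show that the restriction is nonzero (Lemma 6) | Reduced to setting $z=1$, which changes no coefficient of $H$ |
| Clear denominators to get a polynomial in $t$ and $e^t$, and show that it is nonzero (Lemma 7) | Not needed |
| Apply the identity theorem (Lemma 7) | Kept, in its complex form |
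| Isolate the largest exponential and compare growth at infinity (Lemma 7) | Replaced by counting roots |

Some transcendence argument has to remain. If the exponential were semialgebraic on $[0,1]$, then (1) would be semialgebraic by substitution. In Section 3.2, the second step supplies that argument in full.

## 4 RELATED WORK

**Softmax and hard attention.** Sälzer et al. (2026) introduced the counting framework and proved the inclusion in part 3. Anonymous (2027) proved strictness, and theirs is the only earlier proof of Theorem 1 that we know. We retain their network, their passage to top-degree terms and their use of analytic continuation. Adjacent counts and integer cutoffs also occur in their proofs of two other results, on harmonic thresholds and on polynomial degree (their Theorems 3 and 5). The cutoff in the latter is taken in $z$ at a fixed length. Taking it in $y$ at a fixed ratio $x/z$ is what confines the change of logarithm to a single argument of $H$.

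**Sets without polynomial descriptions.** Sjöberg & Ziegler (2017) exclude semialgebraic descriptions of certain lattice sets by finding both labels infinitely often in thin strips along algebraic curves. Multiplying the defining polynomials to obtain one that vanishes on a boundary is standard. Raikova (2026, Theorem 7) combines that device with accumulating zeros and an asymptotic estimate, for real sets of attention matrices.

**Infinitely many values.** The principle that a function with infinitely many values cannot be algebraic is classical. It goes back to Newton's argument about the areas of ovals (Newton, 1687, Book I, Lemma XXVIII), and it is a familiar way to see that the logarithm is transcendental. Our second step applies it to the cutoff (3).

## 5 CONCLUSION

The separation of softmax from AHAT counting follows from solving (1) for one count and using the periodicity of the exponential. This proves all of Theorem 1 of Anonymous (2027), including real coefficients and the causal variant. The argument is tailored to the exponential. Their boundary lemma also covers arbitrary continuous weight functions, as their Theorem 2 requires, and we do not reprove that theorem or their later results.

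## AI USE STATEMENT

An AI assistant developed the proof and wrote this paper. No step relies on machine computation.

## REFERENCES

Anonymous. What the exponential adds: Softmax, hard attention, and exact counting. Under review at the *International Conference on Learning Representations*, 2027.

Isaac Newton. *Philosophiae Naturalis Principia Mathematica*. London, 1687.

Elena Raikova. The convex hull of scalar softmax attention. arXiv:2612.41648, 2026.

Marco Sälzer, Chris Köcher, Alexander Kozachinskiy, Georg Zetzsche, and Anthony Widjaja Lin. The counting power of transformers. In *International Conference on Learning Representations*, 2026. arXiv:2505.11199.

Hannah Sjöberg and Günter M. Ziegler. Semi-algebraic sets of $f$-vectors. arXiv:1711.01864, 2017.
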